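\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\diag}{\operatorname{diag}}

\title{LADDER: Second-Order Optimal One-bit Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ clients holds an arbitrary vector in $\R^d$ and sends $d(1+o(1))$ bits to a server that estimates their mean. We prove that, as $d\to\infty$, the best possible normalized mean squared error is $1/(3n+\frac14\ln n+O(1))$. For every $n$, we determine the denominator to within $5/9$. The upper bound comes from a layered algorithm that improves on averaging independent optimal quantizers for every $n\ge2$. The lower bound allows unlimited shared randomness, bias and joint decoding. We also give an exactly unbiased algorithm with error $(\frac13+d^{-\Omega(1)})/n$ for all $n$ simultaneously, running in time $O(d\log d\log\log d)$.
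\end{abstract}

\section{Introduction}

Averaging vectors held by different machines is a basic step of distributed and federated learning, and bandwidth often forces these vectors to be compressed~\cite{suresh}. For a budget of $d(1+o(1))$ bits per client, the DRIVE algorithm of Vargaftik et al.~\cite{drive} sends the signs of a randomly rotated vector. Its main guarantee is a Normalized Mean Squared Error (NMSE) of $(\frac\pi2-1+o(1))/n\approx0.571/n$ on all inputs. This guarantee requires a dense rotation.

Later work addressed other budgets~\cite{eden} and faster transforms. With two randomized Hadamard transforms, DRIVE has NMSE at most $(\frac\pi2-1)/n+O(d^{-1/2})$~\cite{rht}. With one transform and dithering, there is an unbiased $b$-bit quantizer of error $(\frac{\pi\sqrt3}{2}+o(1))4^{-b}$ as $b\to\infty$~\cite{dash}. If running time is ignored, the optimal unbiased one-bit quantizer of a single vector has normalized error $\frac13$, which exponentially large codebooks approach~\cite{safaryan,albasyoni}. Averaging $n$ independent such quantizers and multiplying by $\frac{3n}{3n+1}$ gives NMSE $\frac1{3n+1}$ in the limit. This is the best worst-case bound that we can derive directly from earlier work.

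Single-vector lower bounds do not settle the problem, because clients may correlate their randomness~\cite{correlated} and the server may use one message to decode another~\cite{mayekar,liang}. For Gaussian inputs whose correlation is known in advance, such gains are the subject of the CEO problem~\cite{oohama,wang}, which has been applied to federated learning in~\cite{zhang,yang}. In our setting the inputs are arbitrary, and the same encoders must serve all correlations at once.

We show that the optimal NMSE in this setting is
\[
\frac{1}{3n+\frac14\ln n+O(1)}.
\]
Our algorithm, LADDER, sends many thin refinement layers, which the server decodes in an order that depends on the inputs. A matrix inequality shows that it can always decode another layer until it reaches the target error (Theorem~\ref{thm:upper}). The matching lower bound charges each message for the accuracy it must provide at every correlation level, and integrates over the levels (Theorem~\ref{thm:lower}). A second algorithm reaches the leading constant $\frac13$ with exact unbiasedness, near-linear time and polynomially small lower-order terms (Theorem~\ref{thm:pod}). All results are proved for any fixed budget of $b\ge1$ bits per coordinate.

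\section{Problem Formulation and Notation}

\paragraph{Vector Estimation.}
A sender encodes $x\in\R^d\setminus\{0\}$ in at most $bd(1+o(1))$ bits, and a receiver outputs $\widehat x$. The \emph{vNMSE} is $\sup_x\E\norm{\widehat x-x}^2/\norm x^2$. The one-bit problem of~\cite{drive} is the case $b=1$.

\paragraph{Distributed Mean Estimation.}
Client $i\in\{1,\dots,n\}$ holds $x_{(i)}\in\R^d$ and sends one such message, without seeing the other inputs or messages. The server estimates $x_{\rm avg}=\frac1n\sum_ix_{(i)}$. The \emph{NMSE} of a protocol is the least number for which
\[
\E\norm{\widehat x_{\rm avg}-x_{\rm avg}}^2\le\mathrm{NMSE}\cdot\frac1n\sum_i\norm{x_{(i)}}^2
\qquad\text{for all inputs.}
\]

\paragraph{Shared Randomness and Scales.}
All parties have unlimited shared and private randomness. The server is told the norms $\norm{x_{(i)}}$. This only strengthens the lower bound. In the algorithms, the norm plays the role of DRIVE's scale and takes $O(\log d)$ bits under the conventions of~\cite[Appendix~B]{drive}. Running times count operations on real numbers, including elementary functions and random draws.

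\paragraph{Notation.}
Unmarked norms are Euclidean, $\log$ has base $2$, and $\Lambda=4^b$. Hidden constants may depend on $b$. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We write $\mmse(X\mid Y)=\E\norm{X-\E[X\mid Y]}^2$.

\paragraph{The Rate Functions.}
Let $n\ge2$, $\gamma\ge1$ and $\mu\in[0,1]$. The correlation matrix with all off-diagonal entries $1-\mu$ has one eigenvalue $\lambda$ and $n-1$ eigenvalues $\mu$, where
\[
\lambda=\lambda(\mu)=n-(n-1)\mu.\qquad\text{Put}\quad\tau(\mu)=\gamma-1/\lambda(\mu).
\]
The map $\tau$ is a bijection from $[0,1]$ onto $[\gamma-1,\gamma-\frac1n]$. For $t=\tau(\mu)$, define
\begin{equation}\label{eq:p}
p(t)=\frac1n\cdot\frac{\lambda}{1+\lambda t}+\frac{n-1}n\cdot\frac{\mu}{1+\mu t},
\end{equation}
and note that $1+\lambda t=\lambda\gamma$. Let
\[
R_n^+(\gamma)=\ln\gamma+\int_{\gamma-1}^{\gamma-1/n}p(t)\,dt,
\qquad
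R_n^-(\gamma)=\int_0^1\frac{\tau(\mu)}{1+\mu\tau(\mu)}\,d\mu .
\]
For $n=1$ we have $\lambda=1$ and $\tau=\gamma-1$, and both functions equal $\ln\gamma$. We will show that, for NMSE $1/(n\gamma)$, a rate of $\frac12R_n^+(\gamma)$ nats per coordinate is sufficient and $\frac12R_n^-(\gamma)$ is necessary. The following lemma is proved in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
The equations $R_n^+(\gamma_n)=\ln\Lambda$ and $R_n^-(\bar\gamma_n)=\ln\Lambda$ have unique solutions. Set $A_n=n\gamma_n$. Then:
\begin{enumerate}
\item[(i)] $A_n>(\Lambda-1)n+1$ for $n\ge2$;
\item[(ii)] $A_n\le n\bar\gamma_n\le A_n+\frac59$;
\item[(iii)] $A_n=(\Lambda-1)n+\Lambda^{-1}\ln n+O(1)$;
\item[(iv)] $R_n^-(\gamma)\ge\ln\gamma$ and $\frac{d}{d\gamma}R_n^-(\gamma)\ge\frac1{1+\gamma}$ for all $\gamma\ge1$.
\end{enumerate}
\end{lemma}

\section{The LADDER Algorithm}\label{sec:ladder}

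When the clients' vectors are orthogonal, the server can shrink each quantized vector toward zero at little cost, so a coarse description is enough. When they are aligned, the biases add up and finer descriptions are needed. In that case, however, each vector helps to predict the others, so refinements take fewer bits. LADDER (LAyers Decoded in a Data-dependent ordER) uses this tradeoff without the clients knowing which case they are in.

\subsection{Vector Estimation With a Guess}

A layer delivers a noisy copy of a vector to any receiver that has a good enough guess of it. The sender does not need to know the guess. The construction combines rejection sampling with hashing, and is a worst-case version of one-shot Wyner--Ziv coding as in~\cite{li}. The proof is in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
Fix $\delta,p>0$. In dimension $k$ there is a code $\mathrm{Layer}(\delta,p)$, with messages of $\frac k2\log(1+\delta p)+O(k^{2/3})$ bits and running time $e^{O(k)}$, that has the following property. Each input $v$ with $\norm v^2=k$ determines, together with the shared randomness, a vector $Y\sim\cN(v,I/\delta)$. For every $z$ with $\norm{v-z}^2\le pk$, the decoder, given the message and $z$, outputs $Y$ with probability $1-O(k^{-1/3})$. The hidden constants depend only on $\delta$ and $p$.
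\end{lemma}

\subsection{Distributed Mean Estimation}

We first describe the algorithm in dimension $k$, and later apply it to blocks of $k$ coordinates. Write $x_{(i)}=a_iv_i$ with $a_i\ge0$ and $\norm{v_i}^2=k$, choosing $v_i$ arbitrarily if $x_{(i)}=0$. Let $\gamma=\gamma_n$. Fix an integer $L$ and a slack $\eta>0$, and put $\delta=(1-\frac1n)/L$. For $n=1$, the refinement layers are omitted.

For a correlation matrix $K$ and $T=\diag(t_1,\dots,t_n)\succ0$, put
\begin{equation}\label{eq:P}
\Sigma=K+T^{-1},\qquad G=K\Sigma^{-1},\qquad
P=K-K\Sigma^{-1}K=T^{-1}-T^{-1}\Sigma^{-1}T^{-1}.
\end{equation}
Thus $G$ is the best linear filter for a signal of covariance $K$ in noise of covariance $T^{-1}$, and $P$ is its error covariance.

In Algorithm~\ref{alg:ladder}, the \emph{precision} of $\mathrm{Layer}(\delta,p)$ is $\delta$, and $t_i$ is the total precision of the layers of client $i$ decoded so far. Row $i$ of the $n\times k$ matrix $\bar Y$ is the precision-weighted average of these layers. The server updates $\bar Y$, $T$, $G$ and $P$ after each decoding. It obtains $K$ from the sign sketch of~\cite{charikar}.

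\begin{algorithm}[ht]
\caption{LADDER in dimension $k$}\label{alg:ladder}
\begin{algorithmic}[1]
\Statex \textbf{Client $i$} (every layer uses fresh shared randomness):
\State Send the signs of $\langle g_j,v_i\rangle$ for $\lceil\sqrt k\rceil$ standard Gaussian vectors $g_j$ common to all clients.
\State Send $v_i$ with the base layer $\mathrm{Layer}(\gamma-1,1)$.
\State For $\ell=0,\dots,L-1$, send $v_i$ with $\mathrm{Layer}\big(\delta,\,p(\gamma-1+\ell\delta)+\eta\big)$.
\Statex \textbf{Server:}
\State Let $f_{ij}$ be the fraction of signs on which clients $i$ and $j$ disagree.
\State Choose a correlation matrix $K$ minimizing $\max_{i,j}|K_{ij}-\cos(\pi f_{ij})|$.
\State Decode all base layers with the guess $0$.
\While{some $i$ has $t_i<\gamma-\frac1n$ and $P_{ii}\le p(t_i)$}
\State Decode the next layer of the first such client $i$, with row $i$ of $G\bar Y$ as the guess.
\EndWhile
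\State Project $a^\top G\bar Y$ onto the ball of radius $\sqrt k\sum_ia_i$, divide by $n$, and output.
\end{algorithmic}
\end{algorithm}

The layer sizes are calibrated by~\eqref{eq:p} to clients with equal correlations and equal precisions. The next lemma shows that they suffice in every other configuration.

\begin{lemma}\label{lem:progress}
Let $n\ge2$ and $\gamma>1$. Let $K$ be any correlation matrix and let $t_1,\dots,t_n\in[\gamma-1,\gamma-\frac1n]$. Then either $P\preceq I/\gamma$, or some $i$ satisfies $t_i<\gamma-\frac1n$ and $P_{ii}<p(t_i)$.
\end{lemma}

\begin{proof}
Put $D=T-T^2/\gamma\succ0$ and $C=D^{1/2}\Sigma D^{1/2}\succ0$. By~\eqref{eq:P},
\[
P\preceq I/\gamma\iff D\preceq\Sigma^{-1}\iff C\preceq I .
\]
Suppose that this fails. Then $C$ has a unit eigenvector $w$ with eigenvalue larger than $1$. Choose $i$ with $w_i^2\ge1/n$. Extend $w$ to an orthonormal eigenbasis, and let $\xi$ be the eigenvalue of a basis vector chosen with probability equal to its squared $i$th coordinate. Then
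\[
\E\xi=C_{ii},\qquad\E\xi^{-1}=(C^{-1})_{ii},\qquad\Pr[\xi>1]\ge1/n .
\]
Write $t=t_i=\tau(\mu)$ and $\xi_0=\frac{1+\mu t}{1+\lambda t}\le1$. Since $D_{ii}=\frac t{1+\lambda t}$ and $\lambda+(n-1)\mu=n$,
\[
\E\xi=\frac{1+t}{1+\lambda t}=\frac1n+\frac{n-1}n\,\xi_0 .
\]
The function $r(y)=1/y-2/\xi_0+y/\xi_0^2$ is nonnegative for $y>0$, vanishes at $\xi_0$, and is strictly increasing on $[\xi_0,\infty)$. Hence $\E r(\xi)>\frac1nr(1)+\frac{n-1}nr(\xi_0)$. The affine part of $r$ contributes equally to the two sides, so $\E\xi^{-1}>\frac1n+\frac{n-1}{n\xi_0}$. Therefore
\[
(\Sigma^{-1})_{ii}=D_{ii}\,\E\xi^{-1}>\frac1n\cdot\frac t{1+\lambda t}+\frac{n-1}n\cdot\frac t{1+\mu t}.
\]
Substituting in $P_{ii}=1/t-(\Sigma^{-1})_{ii}/t^2$ gives $P_{ii}<p(t_i)$.

It remains to exclude $t_i=t^*$, where $t^*=\gamma-\frac1n$. Since $T\preceq t^*I$ and $K\preceq nI$,
\[
P\succeq K(I+t^*K)^{-1}\succeq\frac K{1+nt^*}=\frac K{n\gamma}.
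\]
Thus $P_{ii}\ge\frac1{n\gamma}=p(t^*)$, and so $t_i\ne t^*$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $n\ge1$ and $b\ge1$. As $d\to\infty$, LADDER, applied to blocks of suitable size, uses $bd(1+o(1))$ bits per client and $O(d\log d)$ time, and has NMSE at most $(1+o(1))/A_n$.
\end{theorem}

\begin{proof}
We first fix $L$ and $\eta$ and let $k\to\infty$. All estimates are uniform over the inputs.

\emph{Message length.} By Lemma~\ref{lem:layer} and $\ln(1+y)\le y$, a client sends at most
\[
\frac k2\Big(\ln\gamma+\delta\sum_{\ell<L}p(\gamma-1+\ell\delta)+\eta\Big)+o(k)
\]
nats. Since $p$ is continuous, the expression in parentheses tends to $R_n^+(\gamma_n)=2b\ln2$ as $L\to\infty$ and $\eta\to0$.

\emph{Error.} Let $V$ be the matrix with rows $v_i$, and let $K^0=VV^\top/k$. Two clients disagree on a sign with probability $\arccos(K^0_{ij})/\pi$. By Chebyshev's inequality, $\max_{i,j}|K_{ij}-K^0_{ij}|\le2\pi k^{-1/8}$ with probability $1-o(1)$. Condition on any sketch for which this holds. The decoding order depends only on $K$, so it is now fixed.

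Consider the ideal run, in which each decoding returns the vector $Y$ of Lemma~\ref{lem:layer}. At each step, the rows of $\bar Y-V$ are independent with laws $\cN(0,I/t_i)$. The matrices $G$ are bounded, as $(K,T)$ ranges over a compact set. Since $(I-G)K(I-G)^\top+GT^{-1}G^\top=P$, every $w\in\R^n$ satisfies
\begin{equation}\label{eq:error}
\frac1k\E\norm{w^\top(G\bar Y-V)}^2
=w^\top\big[(I-G)K^0(I-G)^\top+GT^{-1}G^\top\big]w
=w^\top Pw+o(1)\norm w^2 .
\end{equation}
Suppose that a refinement layer of client $i$ is decoded next, and take $w=e_i$. The guess $z$ has $\E\norm{z-v_i}^2\le(p(t_i)+o(1))k$. The vector $z-v_i$ is Gaussian with covariance $O(1)\cdot I$, and its mean has squared norm $O(k)$. So $\norm{z-v_i}^2$ has variance $O(k)$, and it is at most $(p(t_i)+\eta)k$ with probability $1-o(1)$.

The guess is independent of the randomness of the layer being decoded, so Lemma~\ref{lem:layer} applies. It also applies to the base layers, with $z=0$. By a union bound over the at most $n(L+1)$ layers, the actual run equals the ideal run with probability $1-o(1)$.

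When the loop stops, $P\preceq I/\gamma$ by Lemma~\ref{lem:progress}. (For $n=1$, $P=1/\gamma$ directly.) We apply~\eqref{eq:error} with $w=a$. The final projection is onto a ball containing $\sum_ix_{(i)}$. It therefore cannot increase the error, and it bounds the squared error of the sum by $4nk\norm a^2$ on the failure events. Since $k\norm a^2=\sum_i\norm{x_{(i)}}^2$, the sum is estimated with mean squared error at most $(1/\gamma+o(1))\sum_i\norm{x_{(i)}}^2$.

\emph{Blocks.} Given $\epsilon\in(0,1)$, fix $L$, $\eta$ and $k\ge\epsilon^{-2}$ so that Algorithm~\ref{alg:ladder} uses at most $(b+\epsilon)k$ bits and the error factor above is at most $1/\gamma+\epsilon$. Pad with zeros so that $k$ divides $d$.

A client with input $x$ splits it into $d/k$ blocks. It rescales each block so that the block's norm is randomly rounded, without bias, to an adjacent integer multiple of $\norm x/\sqrt d$. By Cauchy--Schwarz, sending these integers in unary takes at most $d/\sqrt k+2d/k$ bits. The rounding errors have mean zero, are independent across clients, and have mean square at most $\norm x^2/(4k)$.

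Now run Algorithm~\ref{alg:ladder} on each rescaled block. This uses $(b+O(\epsilon))d$ bits. By Minkowski's inequality, the NMSE is at most $(1/\gamma+O(\epsilon))/n$. The time is $C(n,\epsilon)\,d$ for some constant $C(n,\epsilon)$, where the choice of $K$ is a lookup in a finite table. Finally, let $\epsilon\to0$ slowly enough that $k$ and $C(n,\epsilon)$ are at most $\log d$.
\end{proof}

\section{Lower Bounds}

We test a protocol on equally correlated standard Gaussian vectors. A client cannot see the correlation, so its message has the same law at every correlation level. At each level we use an estimation argument familiar from the CEO problem~\cite{wang}. We then add up the levels with the I-MMSE formula~\cite{guo}. It states that if $\E\norm X^2<\infty$, $Z$ is an independent standard Gaussian vector and $Y_s=\sqrt sX+Z$, then, in nats,
\begin{equation}\label{eq:immse}
I(X;Y_s)=\frac12\int_0^s\mmse(X\mid Y_{s'})\,ds' .
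\end{equation}

\begin{theorem}\label{thm:lower}
Let $n,d\ge1$. Suppose that a protocol has at most $2^B$ possible messages per client and NMSE at most $c/n$. Put $\gamma=d\big/\big(\sqrt{c(d+1/4)}+\frac12\big)^2$. If $\gamma\ge1$, then
\[
R_n^-(\gamma)\le\frac{2(B+3)\ln2}d .
\]
In particular, $B=bd(1+o(1))$ implies $\mathrm{NMSE}\ge(1-o(1))/(A_n+\frac59)$, uniformly in $n$.
\end{theorem}

\begin{proof}
For $\mu\in(0,1)$, let $X_i=\theta+\sqrt\mu\,Z_i$, where $\theta\sim\cN(0,(1-\mu)I_d)$ and the $Z_i\sim\cN(0,I_d)$ are independent. Put $S=n^{-1/2}\sum_iX_i$, so that $S\sim\cN(0,\lambda I_d)$.

\emph{Rounding the norms.} Client $i$ privately rounds $\norm{X_i}$, without bias, to an adjacent integer $r_i$. It runs the protocol on $\widetilde X_i=r_iX_i/\norm{X_i}$. Let $M_i$ consist of its message and $r_i$, and let $\omega$ be the shared randomness. The law of $(X_i,M_i,\omega)$ does not depend on $\mu$.

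The Gaussian Poincar\'e inequality gives $\operatorname{Var}\norm{X_i}\le1$, so $\operatorname{Var}r_i\le\frac54$. An integer variable of variance $v$ has at most $\frac12\log(2\pi e(v+\frac1{12}))$ bits of entropy. Hence $M_i$ has at most $B+3$ bits of entropy.

Let $\widehat S$ be $\sqrt n$ times the server's output, and let $\widetilde S=n^{-1/2}\sum_i\widetilde X_i$. The NMSE assumption gives $\E\norm{\widehat S-\widetilde S}^2\le c(d+\frac14)$. Given the inputs, the roundings are independent and unbiased, so $\E\norm{\widetilde S-S}^2\le\frac14$. Thus $\E\norm{\widehat S-S}^2\le d/\gamma$ for every $\mu$.

\emph{One level.} Put $m_i(\mu)=\frac1d\mmse(X_i\mid\theta,M_i,\omega)$. Given $(\theta,\omega)$, the pairs $(X_i,M_i)$ are independent. Therefore
\[
\frac1d\mmse(S\mid\theta,M_1,\dots,M_n,\omega)=\frac1n\sum_im_i(\mu).
\]
Let $\theta'=\lambda\theta/(\sqrt n(1-\mu))$. In each coordinate, both $\theta'$ and $S$ have covariance $\lambda/\sqrt n$ with every $X_i$. So the Gaussian vector $\theta'-S$ is independent of $(X_1,\dots,X_n)$, and hence of $\widehat S-S$. Using $n(1-\mu)=\lambda-\mu$, its variance $v$ per coordinate satisfies $1/v=1/\mu-1/\lambda$.

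The estimator $(\gamma\widehat S+\theta'/v)/(\gamma+1/v)$ of $S$ thus has mean squared error at most $d/(\gamma+1/v)$. This gives
\begin{equation}\label{eq:level}
\frac1n\sum_im_i(\mu)\le\frac1{\gamma-1/\lambda+1/\mu}=\frac\mu{1+\mu\tau(\mu)} .
\end{equation}

\emph{All levels.} Jointly with $(X_i,M_i,\omega)$, the vector $\theta$ is distributed as a multiple of $Y_s=\sqrt sX_i+Z$, where $\mu=1/(1+s)$. Also $\mmse(X_i\mid Y_s)=d\mu$. Apply~\eqref{eq:immse} unconditionally and conditionally on $(M_i,\omega)$. For every $s$,
\[
(B+3)\ln2\ge I(M_i;Y_s\mid\omega)=I(X_i;Y_s)-I(X_i;Y_s\mid M_i,\omega)
=\frac d2\int_{1/(1+s)}^1\frac{\mu-m_i(\mu)}{\mu^2}\,d\mu .
\]
Average over $i$, insert~\eqref{eq:level} and let $s\to\infty$. The result is $(B+3)\ln2\ge\frac d2R_n^-(\gamma)$.

If $B=bd(1+o(1))$, Lemma~\ref{lem:calculus}(iv) now gives $\gamma\le\bar\gamma_n+o(1)$ uniformly in $n$. This also holds if $\gamma<1$. Hence $c\ge1/\bar\gamma_n-o(1)$, and Lemma~\ref{lem:calculus}(ii) completes the proof.
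\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
Let $\mathrm{NMSE}_n^*$ be the infimum of $\limsup_{d\to\infty}\mathrm{NMSE}$ over all protocols with $bd(1+o(1))$ bits per client. For every $n$, we have $A_n\le1/\mathrm{NMSE}_n^*\le A_n+\frac59$. Consequently,
\[
\mathrm{NMSE}_n^*=\frac1{(4^b-1)n+4^{-b}\ln n+O(1)} .
\]
\end{corollary}

\section{Unbiased Estimates With a Structured Code}

LADDER is biased, and its $o(1)$ terms depend on $n$. It is fast only because its blocks are short, which makes these terms decay slowly. Splitting an optimal spherical quantizer into short blocks has the same drawback. We now give an algorithm, POD (POlar Dithering), that gives up the logarithmic gain and avoids these problems.

POD builds on entropy-coded dithered quantization~\cite{zamir}, which reaches the rate-distortion bound of i.i.d.\ Gaussian sources when used with polar lattices~\cite{liu}. It samples exactly by sending corrections to shared random bits, as in~\cite{sriramu}. Multilevel polar simulation has also been applied to private mean estimation~\cite{rowan}. Our contribution here is the guarantee below, for arbitrary inputs and a hard bit budget.

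\subsection{Vector Estimation}

Let the block length $N$ be a power of two. Pad so that $N$ divides $d$, and normalize so that $\norm x^2=d$. Put $s=1/(\Lambda-1)$ and $\sigma^2=1+s$. Let $q=2^m$ be the least power of two above $C\ln N$, for a large constant $C=C(b)$. Put $\varepsilon=q^{-1/2}$, $\Delta=q\varepsilon$ and $\mathcal I=[-\Delta/2,\Delta/2)$. With $\varphi_v$ the density of $\cN(0,v)$, define
\[
f(z)=\frac{\varphi_s(z)\,\mathbf 1_{\mathcal I}(z)}{\varepsilon\sum_{y\in(z+\varepsilon\Z)\cap\mathcal I}\varphi_s(y)},
\qquad
g(y)=\frac1{\sqrt{2\pi\sigma^2}}\exp\Big(-\frac{|y|\min(|y|,\Delta)}{2\sigma^2}\Big).
\]

The parties share independent dithers $V_j$, uniform on $[0,\Delta)$. The estimate is $Y=V+\varepsilon W$ for some $W\in\Z^d$. Given $V$, we use two product laws for $W$:
\[
\mathsf P(W_j=w)=\varepsilon f(V_j+\varepsilon w-x_j),\qquad
\mathsf Q(W_j=w)\propto g(V_j+\varepsilon w).
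\]
The sender samples from $\mathsf P$, while both parties know $\mathsf Q$. Under $\mathsf P$, each $W_j$ takes $q$ consecutive values, so the sender can recover it from the residue $\rho_j=W_j\bmod q$.

In each block, the residues form $m$ bit planes of length $N$. Let $u_{\ell,1},\dots,u_{\ell,N}$ be the polar transform~\cite{arikan} of plane $\ell$, and order all these bits lexicographically. Algorithm~\ref{alg:pod} uses a set $F$ of positions whose bits are typically almost uniform given the earlier ones. This set and the bit budget are specified in Appendix~\ref{app:pod}, where we prove the theorem.

\begin{algorithm}[ht]
\caption{POD}\label{alg:pod}
\begin{algorithmic}[1]
\Statex \textbf{Sender:}
\For{each block and each $(\ell,r)$ in order}
\State Draw a shared uniform $\zeta\in[0,1]$. Set $u_{\ell,r}=\mathbf 1\{\zeta<\mathsf P(u_{\ell,r}=1\mid\text{earlier bits})\}$.
\State If $(\ell,r)\in F$ and $u_{\ell,r}\ne\mathbf 1\{\zeta<\frac12\}$, add this position to a list of corrections.
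\State If $(\ell,r)\notin F$, arithmetic-code $u_{\ell,r}$ using $\mathsf Q(\,\cdot\mid\text{earlier bits})$.
\EndFor
\State Recover $\rho$, $W$ and $Y$. Arithmetic-code $W$ using $\mathsf Q(\,\cdot\mid\rho)$.
\State If the arithmetic code and the corrections fit in the budget, send them.
\State Otherwise put $M=d(1+\Delta)$. Send $(j,\operatorname{sign}Y_j)$ with probability $|Y_j|/M$ for each $j$, and a null symbol with the remaining probability.
\Statex \textbf{Receiver:}
\State In the first case, decode the bits in order, then decode $W$, and output $Y$.
\State In the second case, output $M\operatorname{sign}(Y_j)\,e_j$, or $0$ for the null symbol.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pod}
There is an absolute constant $\alpha>0$ such that the following holds for every power of two $N$ with $4\le N\le d^{1/4}$. For every $x$, POD satisfies $\E\widehat x=x$ and always sends at most $d(b+O(N^{-\alpha}))$ bits. Its vNMSE is at most $\frac1{4^b-1}+O(1/N)$. Encoding and decoding take $O(d\log N\log\log N)$ time.
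\end{theorem}

\subsection{Distributed Mean Estimation}

Let the clients run POD independently, and let the server average the estimates. The errors are independent with mean zero, so the NMSE is at most $\mathrm{vNMSE}/n$, as in~\cite[Theorem~5]{drive}. Taking $b=1$ and $N=\Theta(d^{1/4})$ gives the following.

\begin{corollary}\label{cor:pod}
With $d+d^{1-\Omega(1)}$ bits and $O(d\log d\log\log d)$ time per client, POD gives an unbiased estimate of the mean with NMSE at most $(\frac13+O(d^{-1/4}))/n$ for every $n$.
\end{corollary}

Taking $N=2^{\lfloor\sqrt{\log d}\rfloor}$ instead gives $d(1+o(1))$ bits and NMSE $(\frac13+o(1))/n$ in $o(d\log d)$ time.

\section{Discussion}

\paragraph{Proven Error Bounds.}
Table~\ref{tab:summary} compares the one-bit guarantees. The lower bounds discussed in~\cite[Appendix~F]{drive} require a limit on the number of shared random bits. Theorem~\ref{thm:lower} has no such limit. Taking $n=1$ gives vNMSE at least $\frac14-o(1)$ for every one-bit quantizer, and letting $n\to\infty$ gives $\frac13-o(1)$ for unbiased ones.

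\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method&NMSE&Time per client&Unbiased\\
\midrule
DRIVE, uniform rotation~\cite{drive}&$(\frac\pi2-1+o(1))/n$&$O(d^3)$&yes\\
DRIVE, two Hadamard transforms~\cite{rht}&$(\frac\pi2-1)/n+O(d^{-1/2})$&$O(d\log d)$&no\\
Optimal quantizer~\cite{safaryan,albasyoni}, shrunk&$(1+o(1))/(3n+1)$&$2^{O(d)}$&no\\
POD (Corollary~\ref{cor:pod})&$(\frac13+O(d^{-1/4}))/n$&$O(d\log d\log\log d)$&yes\\
LADDER (Theorem~\ref{thm:upper}, fixed $n$)&$(1+o(1))/A_n$&$O(d\log d)$&no\\
\midrule
Any protocol (Theorem~\ref{thm:lower})&$\ge(1-o(1))/(A_n+\frac59)$&&\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for $d(1+o(1))$ bits per client. Here $A_n=3n+\frac14\ln n+O(1)$.}\label{tab:summary}
\end{table}

\paragraph{The Remaining Gap.}
Our bounds coincide for $n=1$. For $n\ge2$ they leave an additive gap of at most $\frac59$ in $1/\mathrm{NMSE}_n^*$, and we do not determine the exact value.

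\paragraph{Practicality.}
We report no experiments and do not analyze finite-precision arithmetic. LADDER is meant to identify the optimal error, and its guarantee requires $d$ to be very large compared with $n$. Whether POD is competitive with DRIVE at practical dimensions remains to be tested.

\section{Conclusions}

The optimal error of one-bit distributed mean estimation is $1/(3n+\frac14\ln n+O(1))$. An unbiased near-linear-time quantizer attains the leading term. Joint decoding gains the logarithmic term even on worst-case inputs, and no protocol can add more than $\frac59$ to the denominator that LADDER attains.

\appendix

\section{Missing Proofs for LADDER}

\subsection{Proof of Lemma~\ref{lem:calculus}}\label{app:calculus}

For $n=1$ we have $\gamma_1=\bar\gamma_1=\Lambda$ and the claims are immediate, so let $n\ge2$. Integrating $\frac d{d\mu}\ln(1+\mu\tau)=\frac{\tau+\mu\tau'}{1+\mu\tau}$ over $[0,1]$ gives
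\[
R_n^-(\gamma)=\ln\gamma+\int_{\gamma-1}^{\gamma-1/n}\frac\mu{1+\mu t}\,dt .
\]
Substitute $u=\gamma-t=1/\lambda$. Then $\frac\mu{1+\mu t}=\frac1{\gamma+e(u)}$, where $e(u)=\frac{nu(1-u)}{nu-1}\ge0$. Thus
\begin{equation}\label{eq:explicit}
R_n^-(\gamma)=\ln\gamma+\int_{1/n}^1\frac{du}{\gamma+e(u)},\qquad
R_n^+(\gamma)=\ln\gamma+\int_{1/n}^1\Big(\frac1{n\gamma}+\frac{1-1/n}{\gamma+e(u)}\Big)du .
\end{equation}
It follows that $\ln\gamma\le R_n^-\le R_n^+$. Both functions have derivative at least $1/\gamma-(1-\frac1n)/\gamma^2>0$. From the original definition and $0\le\tau\le\gamma$,
\[
\frac d{d\gamma}R_n^-=\int_0^1\frac{d\mu}{(1+\mu\tau)^2}\ge\int_0^1\frac{d\mu}{(1+\mu\gamma)^2}=\frac1{1+\gamma}.
\]
This proves (iv).

Strict concavity of $y\mapsto y/(1+ty)$ gives $p(t)<1/(1+t)$ for $t>\gamma-1$. Hence $R_n^+(\gamma)<\ln(1+\gamma-\frac1n)$. The two solutions therefore exist, are unique, and satisfy
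\[
\Lambda-1+\tfrac1n<\gamma_n\le\bar\gamma_n\le\Lambda .
\]
This proves (i).

For (ii), write $u=\frac1n+(1-\frac1n)y$. Then $e(u)=u(1-y)/y\le(1-y)/y$. For $\gamma\ge3$, \eqref{eq:explicit} gives
\[
R_n^+(\gamma)-R_n^-(\gamma)=\frac1{n\gamma}\int_{1/n}^1\frac{e(u)\,du}{\gamma+e(u)}
\le\frac1{n\gamma}\int_0^1\frac{1-y}{1+2y}\,dy=\frac{\frac34\ln3-\frac12}{n\gamma}<\frac1{3n\gamma}.
\]
Use this at $\gamma=\gamma_n$, together with $R_n^-(\bar\gamma_n)=R_n^+(\gamma_n)$ and (iv). We get $n(\bar\gamma_n-\gamma_n)\le\frac{\Lambda+1}{3(\Lambda-1)}\le\frac59$.

For (iii), subtract the integrand of $R_n^-$ from $\gamma/(1+\mu\gamma)$ to obtain
\[
R_n^-(\gamma)=\ln(1+\gamma)-\int_0^1\frac{d\mu}{\lambda(1+\mu\gamma)(1+\mu\tau)} .
\]
Uniformly for $\gamma\in[1,\Lambda]$, we have $\frac1{(1+\mu\gamma)(1+\mu\tau)}=\frac1{(1+\gamma)^2}+O(1-\mu+1/\lambda)$. Moreover,
\[
\int_0^1\frac{d\mu}\lambda=\frac{\ln n}{n-1},\qquad
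\int_0^1\frac{1-\mu}\lambda\,d\mu\le\frac1{n-1},\qquad
\int_0^1\frac{d\mu}{\lambda^2}=\frac1n .
\]
Hence $\ln\frac{1+\bar\gamma_n}\Lambda=\frac{\ln n}{n(1+\bar\gamma_n)^2}+O(\frac1n)$. This gives first $1+\bar\gamma_n=\Lambda+O(\frac{\ln n}n)$, and then $1+\bar\gamma_n=\Lambda+\frac{\ln n}{\Lambda n}+O(\frac1n)$. Now (iii) follows from (ii). \qed

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

The use of hashed layers is classical. Heegard and Berger~\cite{heegard} used them for side information of uncertain quality, and Chen and Berger~\cite{chen} interleaved the layers of different encoders in the CEO problem. What is specific to LADDER is the profile~\eqref{eq:p} and Lemma~\ref{lem:progress}. We give a self-contained construction of one layer.

Let $\phi$, $\psi$ and $\nu$ be the densities of $\cN(v,\delta^{-1}I)$, $\cN(z,(p+\delta^{-1})I)$ and $\cN(0,(1+\delta^{-1})I)$, respectively. Completing the square gives $\sup\phi/\nu=((1+\delta)e)^{k/2}$. Let $J$ be the ceiling of this number, and put $\Gamma=\frac k2\ln(1+\delta p)+k^{2/3}$.

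The shared randomness consists of independent variables $Y_j\sim\nu$, uniform $U_j\in[0,1]$, and uniform labels $h_j\in\{1,\dots,\lceil k^2e^\Gamma\rceil\}$, for $j\ge1$. Let $j^*$ be the first index with $U_jJ\nu(Y_j)\le\phi(Y_j)$, and put $Y=Y_{j^*}$. By rejection sampling, $Y\sim\phi$ and $j^*$ is geometric with mean $J$.

The encoder examines the first $kJ$ indices. It sends $h_{j^*}$, or an arbitrary label if $j^*>kJ$. The decoder forms the list
\[
\mathcal L=\{j\le kJ:\ U_jJ\nu(Y_j)\le e^\Gamma\psi(Y_j)\}.
\]
It outputs the first listed $Y_j$ with the received label, or $0$ if there is none. The message length and running time are as claimed. Decoding succeeds unless one of three events occurs.

\begin{enumerate}
\item $j^*>kJ$. This has probability at most $e^{-k}$.
\item $\ln(\phi(Y)/\psi(Y))>\Gamma$. This log-ratio equals
\[
\frac k2\ln(1+\delta p)-\frac\delta2\norm{Y-v}^2+\frac{\norm{Y-z}^2}{2(p+1/\delta)} .
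\]
Since $\norm{v-z}^2\le pk$, its mean is at most $\frac k2\ln(1+\delta p)$ and its variance is $O(k)$. By Chebyshev's inequality, the event has probability $O(k^{-1/3})$.
\item Some $j\in\mathcal L\setminus\{j^*\}$ has $h_j=h_{j^*}$. Each index is listed with probability at most $e^\Gamma/J$, so $\E|\mathcal L|\le ke^\Gamma$. The labels are independent of $(\mathcal L,j^*)$, so the event has probability at most $1/k$. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:pod}}\label{app:pod}

Entropies in this appendix are in bits, and the input $x$ is fixed.

\paragraph{The Noise.}
For $v\in\{s,\sigma^2\}$, Poisson summation gives $\varepsilon\sum_{w\in\Z}\varphi_v(z+\varepsilon w)=1+O(e^{-2\pi^2vq})$, uniformly in $z$. The points outside $\mathcal I$ contribute $e^{-\Omega(q)}$ to this sum, and to the corresponding sum for $g$. For large enough $C$, therefore,
\[
f=(1+O(1/N))\,\varphi_s\ \text{ on }\mathcal I,\qquad
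\varepsilon\sum_wg(z+\varepsilon w)=1+O(1/N).
\]
By construction, $\varepsilon\sum_wf(z+\varepsilon w)=1$ for all $z$, and $f$ is even almost everywhere. So $f$ is a density with mean exactly $0$. Its variance is $s+O(1/N)$, and its differential entropy is $h(f)=\frac12\log(2\pi es)+O(1/N)$.

Whatever $F$ is, the sender samples $W$ exactly from $\mathsf P$. Averaging over the dithers shows that the errors $Y_j-x_j$ are independent with density $f$.

Put $O_j=(V_j-x_j)\bmod\Delta$, which carries the same information as $V_j$. The pairs $(\rho_j,O_j)$ are i.i.d., with a law that does not depend on $x$. Integrating over $V_j$ shows that each residue has probability $\varepsilon/\Delta=1/q$. Also $H(\rho_j\mid O_j)=h(f)-\log\varepsilon$. Since $g\ge\varphi_{\sigma^2}$ and $\E\norm Y^2=d(\sigma^2+O(1/N))$,
\begin{equation}\label{eq:net}
\E[-\log\mathsf Q(W)]-d\,H(\rho_1\mid O_1)\le\frac d2\log\frac{\sigma^2}s+O(d/N)=bd+O(d/N).
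\end{equation}

\paragraph{Polarization.}
We use two facts about the polar transform, which is an invertible linear map on $\mathbb F_2^N$~\cite{arikan,korada}.

First, the transform and its inverse take $O(N\log N)$ time. For independent input bits with arbitrary biases, successive cancellation computes the conditional probability of each transformed bit given the earlier ones, in $O(N\log N)$ total time.

Second, suppose that the input bits are uniform and come with observations, the (bit, observation) pairs being i.i.d. Let $\pi_r$ be the conditional probability that transformed bit $r$ is $1$, given the earlier bits and all observations. Let $Z_r=\E\,2\sqrt{\pi_r(1-\pi_r)}$. Doubling $N$ replaces each value $Z$ in this list by two values $Z^+$ and $Z^-$, with
\[
Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2 .
\]
These relations hold for general observation alphabets, with integrals in place of sums.

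We apply the potential-function method of~\cite{guruswami} with $\Phi(Z)=\sqrt{Z(1-Z^2)}$. The relations give
\[
\frac{\Phi(Z^+)+\Phi(Z^-)}2\le\Phi(Z)\cdot\frac{\sqrt{Z(1+Z^2)}+\sqrt{(2-Z)(1-Z^2)}}2 .
\]
By Cauchy--Schwarz, the last factor is at most $\sqrt{1-Z^2(1-Z)}$, which is less than $1$ on $(0,1)$. The factor equals $1/\sqrt2$ at both endpoints. Its maximum is therefore $2^{-\beta}$ for some absolute $\beta\in(0,\frac12]$, and $\sum_r\Phi(Z_r)\le N^{1-\beta}$.

Apply this to each plane $\ell$, where the observation at coordinate $j$ consists of $O_j$ and the bits of $\rho_j$ in earlier planes. This defines $\pi_{\ell,r}$ and $Z_{\ell,r}$. The number $\pi_{\ell,r}$ is exactly the probability that the sender computes.

Call $F$ \emph{good} if it contains every position with $Z_{\ell,r}\ge\frac23$ and none with $Z_{\ell,r}\le\frac13$. The parties estimate all $Z_{\ell,r}$ from $O(\log d)$ simulated blocks with input $0$, using separate shared randomness. They let $F$ be the set of positions whose estimate exceeds $\frac12$. By Hoeffding's inequality, $F$ is good with probability at least $1-d^{-2}$.

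Fix a good $F$. Jensen's inequality, and the bound $2\sqrt{y(1-y)}$ on the binary entropy function, give
\begin{align}
\E|\pi_{\ell,r}-\tfrac12|\le\tfrac12\sqrt{1-Z_{\ell,r}^2}&\le\Phi(Z_{\ell,r})&&\text{for }(\ell,r)\in F,\label{eq:frozen}\\
H(u_{\ell,r}\mid\text{earlier bits},V)\le Z_{\ell,r}&\le2\Phi(Z_{\ell,r})&&\text{for }(\ell,r)\notin F.\label{eq:free}
\end{align}

\paragraph{Message Length.}
By~\eqref{eq:frozen}, the expected number of corrections is at most $mdN^{-\beta}$. Up to $O(1)$ bits, the length of the arithmetic code is the sum of the negative log-probabilities of its symbols. By the chain rule, this sum is
\begin{equation}\label{eq:length}
-\log\mathsf Q(W)-\sum_{\text{blocks}}\ \sum_{(\ell,r)\in F}\log\frac1{\mathsf Q(u_{\ell,r}\mid\text{earlier bits})} .
\end{equation}
By Gibbs' inequality, each subtracted term has expectation at least $H(u_{\ell,r}\mid\text{earlier bits},V)$. Over all positions and blocks, these entropies add up to $dH(\rho_1\mid O_1)$. By~\eqref{eq:free}, the positions outside $F$ account for at most $2mdN^{-\beta}$ of this total. So by~\eqref{eq:net}, the expectation of~\eqref{eq:length} is at most $bd+O(mdN^{-\beta})$.

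The blocks contribute independently to~\eqref{eq:length}, and each contribution lies in a fixed interval of length $O(Nq)$. Indeed, $\log g$ is $O(\Delta)$-Lipschitz and $|Y_j-x_j|\le\Delta/2$, so the first term varies by $O(q)$ per coordinate. The subtracted sum of a block lies between $0$ and the negative log-probability of its residues under $\mathsf Q$. This is $O(Nq)$, since every residue class has a point in $\mathcal I$. Also, a block has at most $mN$ corrections.

By Hoeffding's inequality, the probability that~\eqref{eq:length} or the number of corrections exceeds its mean by more than $d/N$ is
\[
\exp\big(-\Omega(d/(N^3q^2))\big)=O(d^{-2}),
\]
where we used $N\le d^{1/4}$. A list of at most $2mdN^{-\beta}$ corrections among $md$ positions takes $O(mdN^{-\beta}\log N)$ bits, by coding each gap $a$ in $O(1+\log a)$ bits.

Set the budget to $bd+C'mdN^{-\beta}\log N$ bits for a large constant $C'$. This also covers the number of corrections, a flag for the two cases, and the fallback message. It is $d(b+O(N^{-\beta/2}))$, so we may take $\alpha=\beta/2$. Including the event that $F$ is not good, the fallback is used with probability $O(d^{-2})$.

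\paragraph{Bias and Error.}
We have $\norm Y_1\le d+d\Delta/2\le M$, so the fallback is well defined. In both cases, the output has conditional mean $Y$ given everything sampled before the last step. Hence $\E\widehat x=\E Y=x$, and
\[
\E\norm{\widehat x-x}^2=\E\norm{Y-x}^2+\E\norm{\widehat x-Y}^2\le d(s+O(1/N))+O(d^{-2})M^2=d(s+O(1/N)).
\]

\paragraph{Running Time.}
The mass of $g$ on a residue class consists of $O(1)$ terms and two geometric series. So the bit probabilities of all planes, under both $\mathsf P$ and $\mathsf Q$, take $O(q)$ time per coordinate. Under both laws, the bits of a plane are independent given the earlier planes. Successive cancellation therefore takes $O(md\log N)$ time in total.

Arithmetic coding takes $O(1)$ operations per binary decision. We code $W_j$ given $\rho_j$ by running through its residue class in order of increasing $|V_j+\varepsilon w|$. This takes $O(1+|Y_j|)$ decisions, or $O(d)$ in total. Constructing $F$ also takes $O(d)$ time, since $N\le d^{1/4}$. As $q=O(\log N)$ and $m=O(\log\log N)$, the total is $O(d\log N\log\log N)$. \qed

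\end{document}
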